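# State-Feedback Actuator Scheduling for Linear Systems: Sharp Guarantees under Fast Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear-quadratic control in which one of $N$ actuators is active at each time and may be chosen from the measured state. The effect of a single actuation is bounded by a number $\delta$, which is obtained from one Riccati recursion and vanishes with the sampling period. For $\delta<1$ and independent zero-mean noise of finite variance that can be sampled, we give a randomized controller whose expected cost is within a factor $(1+\epsilon)/(1-\sqrt\delta)^2$ of the best feedback policy. For fixed $N$ and $\epsilon$, each decision needs a number of plant simulations that is polylogarithmic in the horizon and independent of the state dimension. The order $\sqrt\delta$ is optimal: for some constant $c>0$, a factor $1+c\sqrt\delta$ is NP-hard to achieve with two actuators, one of which has many inputs. For Gaussian noise, we also show that as $\delta\to0$ the worst-case advantage of feedback over open-loop scheduling is exactly the expected maximum of $N$ squared independent standard normal variables.

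## I. Introduction

When the actuators of a networked control system share a channel, only some of them can receive a command in each sampling period [1], [2]. The order of access can be fixed in advance or decided online from the measured state. A designer needs to know how much the second option can gain, and whether that gain can be realized for a large plant.

For the sensors of a linear Gaussian system the distinction is immaterial, because the error covariance does not depend on the measured values [3]. Sensor scheduling methods therefore work in open loop [4], [5], and the theory of actuator scheduling has largely followed this model [6]–[8]. Our starting point is the work of Jiao, Maity, Baras and Hirche [9]. They relax linear-quadratic actuator scheduling to a semidefinite program (SDP) and track its solution. Their controller measures the whole state, but their schedule does not use it. Their suboptimality bound is additive, can grow exponentially with the horizon, and refers to the best open-loop schedule.

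For actuators, however, the best choice depends on the disturbances that have occurred. Feedback scheduling is a stochastic switched linear-quadratic problem. Relaxed dynamic programming applies to such problems [10], [11], but comes with no complexity bound polynomial in both dimension and horizon. For a single link, the benefit of event-based operation has been computed for scalar plants [12], and a constant-factor policy is known for remote estimation [13].

Convexity alone does not remove the difficulty. Standard bounds for convex multistage stochastic programs are exponential in the horizon [14] or in the dimension [15]. Zhang and Jaillet [16] and Cetin, Chen and Goldberg [17] avoid this by evaluating gradient iterations recursively, only at the histories that are needed. They obtain additive error $\epsilon T$ over $T$ stages for problems with bounded decisions and either local coupling or packing constraints. We use their recursive evaluation. To obtain a relative error for a possibly unstable plant, we need coordinates in which all stages are coupled. The recursion would then branch $T$ ways at every level, and our main technical step reduces this to a power of $\log T$.

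This paper makes three contributions, stated in terms of the parameter $\delta$ of condition (3) below.

(i) For $\delta<1$, we construct a controller within a factor $(1+\epsilon)/(1-\sqrt\delta)^2$ of the optimal feedback policy. For fixed $N$ and $\epsilon$, its work per decision is quadratic in the dimension and nearly linear in the horizon (Theorem 6). To our knowledge, it is the first such guarantee that is free of the curse of dimensionality.

(ii) We prove that a loss of order $\sqrt\delta$ is unavoidable in polynomial time when multi-input actuators are allowed, unless NP = RP (Theorem 9).

(iii) For Gaussian noise and any $\delta$, we show that no feedback policy beats the SDP of [9] by more than the factor
$$\gamma_N:=\mathbb E\max_{j\le N}\zeta_j^2,\qquad \zeta_1,\dots,\zeta_N\ \text{independent }\mathcal N(0,1).$$
This constant is exact. It is also the exact worst-case value of feedback as $\delta\to0$ (Theorems 1 and 8). Here $\gamma_2=1+2/\pi$ and $\gamma_N\sim2\ln N$.

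Section II states the problem, and Section III develops the relaxation and the controller. Section IV treats several active actuators and actuation costs. Section V gives the matching lower bounds, and Section VI concludes.

***Notation:*** The Euclidean norm is $|\cdot|$, and $\|v\|^2=\mathbb E|v|^2$ for a random vector $v$. For a block vector $u=(u(1),\dots,u(N))$ and weights $\pi\ge0$, we write $|u|_1=\sum_j|u(j)|$ and $|u|_\pi^2=\sum_j|u(j)|^2/\pi(j)$, with $0/0=0$. The probability simplex in $\mathbb R^N$ is $\Theta$.

## II. Problem Formulation

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad B_tu_t=\sum_{j=1}^NB_t(j)u_t(j),\tag{1}$$
for $t=0,\dots,T-1$, where $x_t\in\mathbb R^n$, $u_t(j)\in\mathbb R^{m_j}$ and $m=\sum_jm_j$. Put
$$\omega=(\omega_0,\dots,\omega_T)=(x_0,w_0,\dots,w_{T-1}).$$
These vectors are independent, with zero means and finite covariances $W_{-1},\dots,W_{T-1}$. They are assumed Gaussian only where stated. The cost is
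$$J=\mathbb E\Big[\sum_{t=0}^Tx_t^\top Q_tx_t+\sum_{t=0}^{T-1}|u_t|^2\Big],\qquad Q_t\succeq0.\tag{2}$$
Input weights $R_t(j)\succ0$ are covered by replacing $B_t(j)$ with $B_t(j)R_t(j)^{-1/2}$.

The state is measured, so past disturbances can be recovered from (1). We call an input *causal* if each $u_t$ is a square-integrable function of $\omega_0,\dots,\omega_t$ and of a random seed independent of $\omega$. Expectations include the seed.

**Problem 1 (Feedback Actuator Scheduling).** Minimize (2) over causal inputs for which at most one block $u_t(\sigma_t)$ is nonzero at each time.

Let $J_{\rm fb}$ be the infimum. Let $J_{\rm ol}\ge J_{\rm fb}$ be the optimum when the sequence $\sigma$ is fixed in advance, which is the problem studied in [9].

For deterministic weights $\theta_t\in\Theta$, replace $|u_t|^2$ in (2) by $|u_t|^2_{\theta_t}$ and drop the scheduling constraint. This gives an ordinary linear-quadratic regulator (LQR). Its value is $J(\theta)=\sum_{t=0}^T\operatorname{tr}(K_t(\theta)W_{t-1})$, where $K_T(\theta)=Q_T$ and
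$$K_t(\theta)=Q_t+A_t^\top K_{t+1}(\theta)\big(I+V_tK_{t+1}(\theta)\big)^{-1}A_t,\qquad V_t=\sum_j\theta_t(j)B_t(j)B_t(j)^\top .$$
Set $J_{\rm sdp}=\min_\theta J(\theta)\le J_{\rm ol}$. For $Q_t\succ0$, this is the value of the SDP in [9, Problem 4] with its schedule-independent constant restored.

Write $K_t$ and $L_t$ for the Riccati matrices and gains for the uniform weights $\theta_t(j)=1/N$, that is, for the LQR with input cost $N|u_t|^2$. Our condition on the system is
$$B_t(j)^\top K_{t+1}B_t(j)\preceq\delta I\quad\text{for all }t,j.\tag{3}$$

Small $\delta$ describes fast switching. Consider the Euler discretization, with step $\tau$, of a fixed continuous-time problem on a fixed interval. Then $A_t=I+\tau A$ and $Q_t=\tau Q$ for $t<T$, and after normalization $B_t(j)=\sqrt\tau B(j)$. The zero-input cost bounds $K_t$ uniformly in $\tau$, so (3) holds with $\delta=O(\tau)$.

Running times of our algorithms count exact real operations, and we assume that $\omega$ can be sampled.

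## III. Feedback Scheduling with Suboptimality Guarantees

We first let the weights of the relaxation depend on the state. Since $\min_{\pi\in\Theta}|u|_\pi^2=|u|_1^2$, attained at $\pi(j)\propto|u(j)|$, this leads to the following convex problem.

**Problem 2 (Feedback Relaxation).** Over all causal inputs, minimize
$$\mathbb E\Big[\sum_{t=0}^Tx_t^\top Q_tx_t+\sum_{t=0}^{T-1}|u_t|_1^2\Big].$$

Its infimum $J_{\rm rel}$ satisfies $J_{\rm rel}\le\min\{J_{\rm fb},J_{\rm sdp}\}$. By Jensen's inequality, the infimum is unchanged if seeds are excluded. We now compare the two relaxations.

**Theorem 1.** If $\omega$ is Gaussian, then $J_{\rm sdp}\le\gamma_NJ_{\rm rel}\le\gamma_NJ_{\rm fb}$.

*Proof.* We first show that centered, jointly Gaussian vectors $Y_1,\dots,Y_N$ with $\|Y_j\|=1$ satisfy
$$\mathbb E\max_j|Y_j|^2\le\gamma_N.\tag{4}$$
For scalars this follows from Šidák's inequality [18], which states that $\mathbb P(\max_j|Y_j|\le s)\ge\prod_j\mathbb P(|Y_j|\le s)$. In general, diagonalizing each covariance writes $|Y_j|^2$ as a convex combination of squares of standard normal variables. Select one term from each combination at random, independently of the $Y_j$. Jensen's inequality and the scalar case then give (4).

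Let $u$ be causal and seedless. Project each of its entries orthogonally onto the linear span of the entries of $\omega$, and call the result $u'$. Since the $\omega_i$ are independent and centered, $u'$ is causal. The state is linear in $(\omega,u)$, so the state driven by $u'$ is the projection of the state driven by $u$. Hence the state cost does not increase.

Fix $t$ and put $a_j=\|u_t'(j)\|$. For the indices with $a_j>0$, put $Y_j=u_t'(j)/a_j$. By orthogonality and (4),
$$\sum_ja_j=\mathbb E\sum_ju_t(j)^\top Y_j\le\mathbb E\Big[|u_t|_1\max_j|Y_j|\Big]\le\big(\gamma_N\,\mathbb E|u_t|_1^2\big)^{1/2}.$$
Choose $\theta_t(j)\propto a_j$, or any weights if all $a_j$ vanish. These weights are deterministic, and
$$\mathbb E|u_t'|^2_{\theta_t}=\Big(\sum_ja_j\Big)^2\le\gamma_N\,\mathbb E|u_t|_1^2 .$$
Summing over $t$ and taking the infimum over $u$ proves the claim. ∎

**Remark 2.** The projection estimate is the classical $K$-convexity bound for $\ell_1^N$; see [19] for this notion. Section V shows that the factor $\gamma_N$ is approached even when $\delta$ is arbitrarily small. A near-optimal feedback policy therefore cannot be obtained by rounding the SDP to an open-loop schedule, and we use Problem 2 as the reference instead.

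### A. Actuator Scheduling Algorithm

The controller has two parts. The first tracks a relaxed solution, as in [5], [9], and selects actuators at random, as in [4]. What it tracks is a state trajectory.

**Algorithm 1 (Reference Tracking).** The input is a causal reference $\bar u$, with state $\bar x$ driven by the same $\omega$, and causal weights $\pi_t\in\Theta$. Set $\eta=\sqrt\delta$. At each time $t$:

1. Compute $y_t=\bar u_t+L_t(x_t-\bar x_t)$.
2. Using fresh randomness, draw $\sigma_t=j$ with probability $p_t(j)=(1-\eta)\pi_t(j)+\eta/N$.
3. Apply $u_t(\sigma_t)=y_t(\sigma_t)/p_t(\sigma_t)$, and leave the other actuators idle.

The second part generates the reference. Let $K_t^0$ and $L_t^0$ belong to the LQR with all actuators and input cost $|u_t|^2$. By Cholesky factorization, choose $C_t$ with $C_t^\top(I+B_t^\top K^0_{t+1}B_t)C_t=I$. The substitution
$$u_t=L_t^0x_t+C_tv_t\tag{5}$$
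is a bijection between causal $u$ and causal $v$. Stack all $Q_t^{1/2}x_t$ and all $u_t$ into a vector $z$. Then $z=G\omega+Uv$ for fixed matrices $G$ and $U$. The LQR completion of squares, applied without and with noise, gives
$$U^\top U=I,\qquad \|v\|\le\|G\omega+Uv\|\ \text{ for causal }v.\tag{6}$$

The objective of Problem 2 is $F(v)=\mathbb Ef(G\omega+Uv)$, where
$$f(z)=\sum_t|Q_t^{1/2}x_t|^2+\sum_t|u_t|_1^2 .$$
We use this formula for noncausal $v$ as well. The function $f$ is convex. With $\kappa=N$, it satisfies
$$f(z)\ge|z|^2,\qquad f(sz)\le s^2f(z)\ \ (s\ge1),\qquad|f'(z)|^2\le4\kappa f(z)\tag{7}$$
for every subgradient $f'(z)$. We fix a Borel choice of subgradient. The last inequality implies that $\sqrt f$, and hence $\sqrt F$, is $\sqrt\kappa$-Lipschitz.

Computing $U^\top f'(G\omega+Uv)$ takes one forward simulation and one backward adjoint recursion. We call this a *sweep*. It costs $O(T(n+m)^2)$ operations.

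For $0<\epsilon\le1$, set $a=\epsilon/16$, $\lambda=1-a$, $\ell=\lceil\log_2(T+1)\rceil$ and
$$\beta=\frac a{6\kappa},\qquad M=\Big\lceil\frac{3\kappa}{a^2}\Big\rceil,\qquad d=\Big\lceil\frac{\ln(2M)}a\Big\rceil,\qquad r=\big\lceil4M^2(\ell^2/a)^d\big\rceil .$$
Define also
$$h_k=(1-\lambda^2)^{k+1}\sum_{i=k}^d\binom ik\lambda^{2(i-k)},\qquad k=0,\dots,d.$$
Extending the sum to infinity gives the value $1$, so $0\le h_k\le1$.

Consider the dyadic intervals of lengths $1,2,\dots,2^{\ell-1}$ in $\{0,\dots,2^\ell-1\}$. Every stage lies in exactly $\ell$ of them. For each $t$, fix a partition $\mathcal D_t$ of $\{t+1,\dots,2^\ell-1\}$ into at most $\ell$ such intervals. A *probe* consists of three independent objects:

- independent Bernoulli marks $X_I$ of mean $a/\ell$, one for each interval $I$;
- a set that contains each stage independently with probability $a$;
- a fresh copy $\omega'$ of $\omega$.

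Let $Z$ be the union of this set and the marked intervals. Let $\omega^Z$ be $\omega$ with $\omega_i$ replaced by $\omega_i'$ for all $i\in Z$. The probe has the weights
$$\alpha_t=\sum_{\mathcal E\subseteq\mathcal D_t,\ |\mathcal E|\le d}h_{|\mathcal E|}\prod_{I\in\mathcal E}\Big(\frac{\ell X_I}a-1\Big).\tag{8}$$
For a function $g=(g_0,\dots,g_{T-1})$ of $\omega$, define $(\hat Pg)_t(\omega)$ as the average of $\alpha_tg_t(\omega^Z)$ over $r$ independent probes. The same $r$ evaluations of $g$ serve all $T$ components.

**Algorithm 2 (Reference Generation).**

1. Offline, draw independent copies $\hat P_0,\dots,\hat P_{M-1}$ of $\hat P$, and one further copy $\omega''$ of $\omega$. These implicitly define functions of $\omega$ through $v^0=0$ and
$$g^k(\omega)=U^\top f'\big(G\omega+Uv^k(\omega)\big),\qquad v^{k+1}=v^k-\beta\hat P_kg^k,\qquad\bar v=\frac1M\sum_{k<M}v^k.\tag{9}$$
2. At time $t$, evaluate $\tilde v_t=\bar v_t(\omega_0,\dots,\omega_t,\omega''_{t+1},\dots,\omega''_T)$ by the recursion (9).
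3. Output $\bar u_t=L_t^0\bar x_t+C_t\tilde v_t$ and $\pi_t(j)\propto|\bar u_t(j)|$. Use uniform weights if $\bar u_t=0$.

### B. Suboptimality Guarantees

We start with the loss due to tracking.

**Lemma 3.** Let (3) hold with $0<\delta<1$, and let
$$\bar J=\mathbb E\Big[\sum_t\bar x_t^\top Q_t\bar x_t+\sum_t|\bar u_t|^2_{\pi_t}\Big].$$
Then Algorithm 1 has cost $J\le\bar J/(1-\sqrt\delta)^2$.

*Proof.* Since $p_t(j)\ge\eta/N$, all second moments are finite. The error $e_t=x_t-\bar x_t$ satisfies $e_0=0$ and
$$e_{t+1}=(A_t+B_tL_t)e_t+B_t(u_t-y_t).$$
Conditionally on everything before the draw of $\sigma_t$, the input $u_t$ has mean $y_t$. It has only one nonzero block, so (3) gives
$$\mathbb E\,|K_{t+1}^{1/2}B_t(u_t-y_t)|^2\le\mathbb E\,|K_{t+1}^{1/2}B_tu_t|^2\le\delta\,\mathbb E|u_t|^2 .$$
The LQR identity reads
$$K_t=Q_t+NL_t^\top L_t+(A_t+B_tL_t)^\top K_{t+1}(A_t+B_tL_t).$$
Telescoping $\mathbb E\,e_t^\top K_te_t$ therefore yields
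$$J_e:=\mathbb E\Big[\sum_te_t^\top Q_te_t+\sum_tN|L_te_t|^2\Big]\le\delta J.$$

Next, $\mathbb E|u_t|^2=\mathbb E|y_t|^2_{p_t}$. We use the elementary inequality
$$\frac{|y+y'|^2}{p+p'}\le\frac{|y|^2}p+\frac{|y'|^2}{p'}.\tag{10}$$
Apply it to each block of $y_t$ with denominators $(1-\eta)\pi_t(j)$ and $\eta/N$. Apply it also to $Q_t^{1/2}(\bar x_t+e_t)$ with denominators $1-\eta$ and $\eta$. We obtain
$$J\le\frac{\bar J}{1-\eta}+\frac{J_e}\eta\le\frac{\bar J}{1-\eta}+\eta J,$$
which is the assertion. ∎

To analyze the probes, define the operators
$$(\Gamma g)(\omega)=\mathbb E[g(\omega^Z)\mid\omega],\qquad(\Pi g)_t=\mathbb E[g_t\mid\omega_0,\dots,\omega_t],\qquad P=\Gamma\Pi .$$
Here $\Gamma$ is a correlated variant of the noise operator of [20].

We use the Hoeffding decomposition [20, Ch. 8]. Every square-integrable $g$ is an orthogonal sum of components $g_S$, indexed by $S\subseteq\{0,\dots,T\}$. Each $g_S$ depends only on $(\omega_i)_{i\in S}$ and integrates to zero in each of these variables. It follows that
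$$(Pg)_t=\sum_{S\subseteq\{0,\dots,t\}}\mu(S)\,g_{t,S},\qquad\mu(S)=\mathbb P(Z\cap S=\emptyset)\le\lambda^{|S|}.\tag{11}$$
Thus $P$ is self-adjoint, $0\preceq P\preceq I$, and the range of $P^{1/2}$ consists of causal functions. Since $\omega$ is centered, we also have
$$\Gamma\omega=\rho\,\omega,\qquad\rho=\lambda(1-a/\ell)^\ell\ge(1-a)^2.\tag{12}$$

The next lemma shows that polylogarithmically many trajectories estimate all $T$ smoothed conditional expectations at once. Its proof uses a form of approximate inclusion–exclusion, an idea due to Linial and Nisan [21].

**Lemma 4.** For every fixed square-integrable $g$, we have $\|\hat Pg-Pg\|\le\|g\|/M$.

*Proof.* Put $\psi(q)=\sum_{k\le d}(-1)^kh_k\binom qk$. For complex $|s|<1/\lambda$, let $y=\lambda s/(1-\lambda s)$. By the definition of $h_k$,
$$\begin{aligned}\sum_{q\ge0}\psi(q)(\lambda s)^q&=(1+y)\sum_{k\le d}h_k(-y)^k\\&=(1+y)(1-\lambda^2)\sum_{i=0}^d\big(\lambda^2-(1-\lambda^2)y\big)^i\\&=1-\Big(\frac{\lambda(\lambda-s)}{1-\lambda s}\Big)^{d+1}.\end{aligned}$$
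On the unit circle, $|\lambda-s|=|1-\lambda s|$. Cauchy's estimate therefore gives
$$\lambda^q\,|\psi(q)-\mathbf 1_{q=0}|\le\lambda^{d+1}\le\frac1{2M}\qquad(q\ge0).\tag{13}$$

We first bound the bias. Fix $t$ and $S$, and let $q$ be the number of intervals in $\mathcal D_t$ that meet $S$. Then $q\le|S|$, and $q=0$ exactly when $S\subseteq\{0,\dots,t\}$.

Condition on $Z\cap S=\emptyset$. The factors in (8) belonging to those $q$ intervals equal $-1$, and the remaining factors are independent and centered. Hence $\mathbb E[\alpha_t\mathbf 1_{Z\cap S=\emptyset}]=\mu(S)\psi(q)$. This number is the multiplier of $g_{t,S}$ in $\mathbb E[\alpha_tg_t(\omega^Z)\mid\omega]$. Since $\mu(S)\le\lambda^q$, (13) shows that it differs from the multiplier in (11) by at most $1/(2M)$. By orthogonality, the squared bias is at most $\|g\|^2/(4M^2)$.

We next bound the variance. The products in (8) are orthogonal, and each factor has variance at most $\ell/a$. Therefore
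$$\mathbb E\alpha_t^2\le\sum_{k\le d}(\ell^2/a)^k\le2(\ell^2/a)^d.$$
Given the marks and $Z$, the vector $\omega^Z$ has the law of $\omega$. Hence $\mathbb E|\alpha_tg_t(\omega^Z)|^2=\mathbb E\alpha_t^2\,\|g_t\|^2$. After averaging $r$ probes, the total variance is at most $\|g\|^2/(2M^2)$. Adding the squared bias proves the lemma. ∎

**Proposition 5.** For every convex $f$ satisfying (7), the process $\tilde v$ of Algorithm 2 is causal, and
$$F(\tilde v)\le(1+\epsilon)\inf_{v\text{ causal}}F(v).$$
Each $\tilde v_t$ is computed with at most $(r+1)^M$ sweeps.

*Proof.* Causality holds by construction. Below, norms include the seed, and $P$ acts only on the variable $\omega$.

Fix a seedless causal $v^*$, and put $\Phi=\rho^{-2}F(v^*)$ and $\xi^*=\rho^{-1}P^{1/2}v^*$. By (6) and (7), $\|\xi^*\|^2\le\Phi$. By (12) and $\Pi v^*=v^*$,
$$G\omega+UP^{1/2}\xi^*=\rho^{-1}\Gamma(G\omega+Uv^*).$$
Jensen's inequality and (7) then give $F(P^{1/2}\xi^*)\le\Phi$.

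Define
$$\xi^k=-\beta\sum_{i<k}P^{1/2}g^i,\qquad\Delta^k=v^k-P^{1/2}\xi^k=-\beta\sum_{i<k}(\hat P_i-P)g^i .$$
Let $\bar F=M^{-1}\sum_{k<M}F(v^k)$ and $H=(4\kappa\bar F)^{1/2}$. These are finite, by induction in (9). From (6) and (7),
$$\sum_{k<M}\|g^k\|^2\le MH^2,\qquad\sum_{k<M}\|g^k\|\le MH.$$
The function $g^i$ depends only on the probes drawn before $\hat P_i$. We may thus apply Lemma 4 conditionally on those probes, which gives $\|\Delta^k\|\le\beta H$ for all $k\le M$.

By the subgradient inequality,
$$\langle P^{1/2}g^k,\xi^k-\xi^*\rangle=\langle g^k,v^k-\Delta^k-P^{1/2}\xi^*\rangle\ge F(v^k)-\Phi-\beta H\|g^k\|.$$
Consequently,
$$\|\xi^{k+1}-\xi^*\|^2\le\|\xi^k-\xi^*\|^2-2\beta\big(F(v^k)-\Phi\big)+2\beta^2H\|g^k\|+\beta^2\|g^k\|^2 .$$
Summing over $k<M$ gives $2\beta M(\bar F-\Phi)\le\Phi+12\beta^2\kappa M\bar F$. With our choice of $\beta$ and $M$, this implies
$$(1-a)\bar F\le(1+a)\Phi.$$
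By convexity, $F(\bar v)\le\bar F$.

The average $\bar v$ need not be causal. It is, however, the sum of a causal function and the average $\bar\Delta$ of the $\Delta^k$. Replacing the future disturbances by $\omega''$ leaves the causal part unchanged and preserves the law of each component $\bar\Delta_t$. Hence $\|\tilde v-\bar v\|\le2\beta H$. The Lipschitz bound gives
$$\sqrt{F(\tilde v)}\le\sqrt{\bar F}+2\sqrt\kappa\,\beta H\le(1+a)\sqrt{\bar F}.$$
Combining these estimates with (12),
$$F(\tilde v)\le\frac{(1+a)^3}{(1-a)^5}F(v^*)\le\frac{F(v^*)}{1-8a}\le(1+\epsilon)F(v^*).$$
The algorithm does not depend on $v^*$, so we may take the infimum.

Finally, let $n_k$ be the number of sweeps used to evaluate $v^0,\dots,v^k$ at one point. By (9), $n_0=0$ and $n_{k+1}\le n_k+r(n_k+1)$. Thus $n_k+1\le(r+1)^k$. ∎

We can now state the main result.

**Theorem 6.** Let (3) hold with $0<\delta<1$, and let $0<\epsilon\le1$. Algorithms 1 and 2 form a feasible controller for Problem 1 with
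$$J\le\frac{1+\epsilon}{(1-\sqrt\delta)^2}\,J_{\rm fb}.$$
Each decision takes $O(\Lambda T(n+m)^2)$ operations, where
$$\Lambda=(2\ell/\epsilon)^{CN\epsilon^{-3}\ln(2N/\epsilon)},\qquad\ell=\lceil\log_2(T+1)\rceil,$$
and $C$ is an absolute constant. Preprocessing takes $O(T(n+m)^3+\Lambda Tn)$ operations and at most $\Lambda$ samples of $\omega$.

*Proof.* The weights produced by Algorithm 2 give $\bar J=F(\tilde v)$. By Proposition 5, $\bar J\le(1+\epsilon)J_{\rm rel}\le(1+\epsilon)J_{\rm fb}$. Lemma 3 now gives the cost bound.

For the running time, we have $M=O(N/\epsilon^2)$ and
$$\ln(r+1)=O\big(\epsilon^{-1}\ln(2N/\epsilon)\ln(2\ell/\epsilon)\big).$$
Hence $(r+1)^M\le\Lambda$ for a suitable $C$. Preprocessing consists of two Riccati recursions, the factors $C_t$, the sample $\omega''$ and $Mr$ probes. Each weight (8) has at most $(\ell+1)^d$ terms, so this work is also within the stated bound. ∎

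**Remark 7.** The number $\Lambda$ does not depend on the state dimension, the system matrices or the noise law. No stability margin or condition number enters it. Its exponent is large, so Theorem 6 is a complexity result and we make no claim of practical speed. Proposition 5 does not use (3). It is an approximation scheme for the causal control of (1) under any convex cost satisfying (7), with $\kappa$ fixed and subgradients available.

## IV. Discussion on Multiple Actuator Scheduling and Actuation Costs

Theorem 6 extends to both generalizations considered in [9]. In each of them, a sweep also solves, at every stage, the $N$-variable convex problem defining $f_t$ below and returns a subgradient.

### A. Multiple Actuator Scheduling

Suppose that $N_t\ge1$ actuators are active at time $t$. Replace $|u|_1^2$ by the convex function
$$f_t(u)=\min\Big\{|u|_\pi^2:\ \pi\in[0,1]^N,\ \sum_j\pi(j)=N_t\Big\},$$
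and let $\pi_t$ be a minimizer. The first two properties in (7) are immediate. Mixing a minimizer with the uniform weights $N_t/N$ and using (10) gives, for any $b$ and $0<\eta<1$,
$$f_t(u+\eta b)\le\frac{f_t(u)}{1-\eta}+\eta N|b|^2 .$$
Letting $\eta\to0$ shows that $f_t'(u)^\top b\le f_t(u)+N|b|^2$. The choice $b=f_t'(u)/(2N)$ gives the third property with $\kappa=N$.

For tracking, define $K_t$ and $L_t$ using the input cost $(N/N_t)|u_t|^2$, and put $p_t(j)=(1-\eta)\pi_t(j)+\eta N_t/N$. Dependent rounding [22] draws exactly $N_t$ actuators with marginals $p_t$ and nonpositively correlated indicators. Each selected actuator applies $y_t(j)/p_t(j)$.

The covariance matrix of the indicators has zero row sums and nonpositive off-diagonal entries. It is therefore at most $2\operatorname{diag}(p_t)$. The proof of Lemma 3 then holds with $2\delta$ in place of $\delta$ and $\eta=\sqrt{2\delta}$. For $\delta<1/2$, the resulting factor is $(1+\epsilon)/(1-\sqrt{2\delta})^2$.

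### B. Actuation Costs

Suppose, in addition, that using actuator $j$ costs $c_t(j)>0$, where $\max_jc_t(j)\le\chi\min_jc_t(j)$ for every $t$. Add $\sum_jc_t(j)\pi(j)$ inside the minimum defining $f_t$. The first two properties in (7) persist.

Mixing with the uniform weights increases the new term by a factor of at most $1+(\chi-1)\eta$. The preceding argument therefore gives $f_t'(u)^\top b\le\chi f_t(u)+N|b|^2$, so (7) holds with $\kappa=\chi N$. The same mixing bound applies in Lemma 3. The factor of Section IV-A is thus multiplied by at most $1+(\chi-1)\sqrt{2\delta}$, and $\chi N$ replaces $N$ in $\Lambda$.

## V. Worst-Case Examples

We now show that the constant $\gamma_N$ and the order $\sqrt\delta$ cannot be improved. Both constructions use $A_t=I$, $w_t=0$, and $Q_t=0$ for $t<T$.

**Theorem 8.** Fix $N$, and consider all systems with Gaussian $\omega$ and $J_{\rm fb}>0$, of any dimension and horizon. Then $\sup J_{\rm sdp}/J_{\rm fb}=\gamma_N$. Moreover, for each $0<\delta<1$, the supremum over those systems that satisfy (3) obeys
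$$\gamma_N\le\sup\frac{J_{\rm ol}}{J_{\rm fb}}\le\frac{\gamma_N}{(1-\sqrt\delta)^2}.$$

*Proof.* Run Algorithm 1 with optimal SDP weights and the corresponding LQR input as reference. The probabilities $p_t$ are then deterministic, so $\sigma$ is independent of $\omega$. Conditioning on $\sigma$ and using Lemma 3 gives $J_{\rm ol}\le J_{\rm sdp}/(1-\sqrt\delta)^2$. Theorem 1 now gives both upper bounds.

For the lower bounds, take $x_0\sim\mathcal N(0,I_n)$, $Q_T=qI$ and $B_t(j)=b_t(j)/\sqrt T$. The $b_t(j)$ are independent standard normal vectors, drawn once as part of the system. Fix $n$ and $q$, and let $T\to\infty$. Since $K_t\preceq qI$, condition (3) holds with probability tending to one.

By the arithmetic–harmonic mean inequality, every $\theta$ satisfies
$$J(\theta)=\operatorname{tr}\Big(q^{-1}I+\sum_tV_t\Big)^{-1}\ge\frac{n^2}{n/q+T^{-1}\sum_t\max_j|b_t(j)|^2}.$$
The right side converges in probability to $n/(q^{-1}+\mu_n)$, where $\mu_n=\mathbb E\max_j|b_0(j)|^2/n$. Note that $\mu_n\to1$ as $n\to\infty$.

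Now put $k=1/(q^{-1}+\gamma_N)$ and use the feedback policy
$$\sigma_t=\arg\max_j|b_t(j)^\top x_0|,\qquad u_t(\sigma_t)=-k\,b_t(\sigma_t)^\top x_0/\sqrt T .$$
Given $x_0$, the vectors $b_t(\sigma_t)b_t(\sigma_t)^\top x_0$ are independent and identically distributed. Their mean is $\gamma_Nx_0$, because the components of the $b_t(j)$ orthogonal to $x_0$ are independent of those along $x_0$. The cost of this policy, averaged over the systems, is therefore
$$n\big[q(1-k\gamma_N)^2+k^2\gamma_N\big]+O(1/T)=nk+O(1/T).$$

For any $\epsilon>0$, Markov's inequality shows that this cost is at most $(1+\epsilon)nk$ with probability bounded away from zero. Hence some system satisfying (3) has
$$\frac{J_{\rm ol}}{J_{\rm fb}}\ge\frac{J_{\rm sdp}}{J_{\rm fb}}\ge\frac{q^{-1}+\gamma_N}{(1+\epsilon)^2(q^{-1}+\mu_n)}.$$
Letting $n,q\to\infty$ and $\epsilon\to0$ finishes the proof. ∎

**Theorem 9.** There is an absolute constant $c>0$ with the following property. Fix $0<\delta<1$, and consider systems that satisfy (3) with $N=2$, $m_1=1$ and $m_2$ arbitrary. It is NP-hard to approximate $J_{\rm fb}$ within the factor $1+c\sqrt\delta$. Unless NP = RP, no randomized polynomial-time controller attains this factor on all such systems.

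*Proof.* We use the following result on set splitting [23], [24]. An instance is a family of four-element subsets of $D$ elements, with each element in at least one and at most three sets. A signing $s\in\{\pm1\}^D$ *balances* a set if the signs of its elements sum to zero. For some constant $c_0\in(0,1]$, it is NP-hard to distinguish two cases:

- some signing balances all sets;
- every signing leaves at least a fraction $c_0$ of the sets unbalanced.

Let $E$ be the incidence matrix, with columns $E_0,\dots,E_{D-1}$. Its operator norm is at most $\sqrt{12}$. In the first case, $Es=0$ for some $s$. In the second case, $|Es|^2\ge c_0D$ for all $s$, since there are at least $D/4$ sets. By taking disjoint copies, we may assume that $D$ is a perfect square and large in terms of $\delta$.

Choose a rational $\nu>0$ with $\delta/48\le\nu^2\le\delta/12$. The state is $(y,z)$, where $y$ is scalar and $z$ has one entry per set. Let $y_0$ be a uniform random sign, and set $z_0=0$, $T=2D$ and $Q_T=I$. The actuators work in two phases.

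- For $t<D$, they act through the columns $(D^{-1/2},E_t)$ and $(D^{-1/2},-E_t)$. The remaining columns of actuator 2 are zero.
- For $t\ge D$, actuator 1 adds $u/\sqrt D$ to $y$. Actuator 2 has a vector input $u$ and adds $u/(\nu\sqrt D)$ to $z$.

We have $K_t\preceq I$ for all $t$, and $K_t\preceq K_D\preceq\operatorname{diag}(1,2\nu^2I)$ for $t\le D$. The left side of (3) thus has norm at most $\max\{1/D+6\nu^2,\ 1/(\nu^2D)\}$. This is at most $\delta$ for large $D$.

By symmetry, consider a run with $y_0=1$. Its first phase defines a signing $s$. Suppose that its second phase uses actuator 2 exactly $\varphi D$ times. Let $\mathbf u\in\mathbb R^{2D}$ list the inputs acting on $y$, with zeros at those times, and put $\mathbf u^*=-\mathbf 1/(3\sqrt D)$. Minimizing the quadratic in $\mathbf u$ shows that
$$y_T^2+|\mathbf u|^2\ge\tfrac13+|\mathbf u-\mathbf u^*|^2 .$$
The energy of actuator 2 in the second phase, together with $|z_T|^2$, is at least $|z_D|^2/(1+\varphi/\nu^2)$. Let $e$ be the norm of the first $D$ entries of $\mathbf u-\mathbf u^*$. The cost of the run is then at least
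$$\frac13+e^2+\frac\varphi9+\frac{|z_D|^2}{1+\varphi/\nu^2},\qquad\text{where}\quad|z_D|\ge\frac{|Es|}{3\sqrt D}-\sqrt{12}\,e.\tag{14}$$

If $Es=0$, the choice $\mathbf u=\mathbf u^*$ and $\varphi=0$ attains cost $1/3$.

Suppose instead that $|Es|^2\ge c_0D$. We claim that (14) exceeds $1/3$ by at least $b:=c_0\nu/432$. This is immediate if $e^2\ge c_0/432$ or $\varphi\ge\nu$. Otherwise $|z_D|^2\ge c_0/36$ and $1+\varphi/\nu^2\le2/\nu$, so the last term is at least $c_0\nu/72$.

The two cases therefore give $J_{\rm fb}=1/3$ and $J_{\rm fb}\ge1/3+b$, respectively. Since $\nu\ge\sqrt{\delta/48}$, there is an absolute $c>0$ with $c\sqrt\delta\le b$. This proves the first claim.

In the first case, a controller within the factor $1+c\sqrt\delta$ must use a signing with $|Es|^2<c_0D$ with probability at least $2/3$. In the second case no such signing exists. Simulating one run would distinguish the cases with one-sided error, which proves the second claim. ∎

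By homogeneity, $J_{\rm fb}$ in this construction is unchanged when $y_0\sim\mathcal N(0,1)$. The hardness of approximating $J_{\rm fb}$ thus holds for Gaussian systems as well.

## VI. Conclusions

We have analyzed actuator scheduling when the schedule, like the input, may depend on the state. For fixed $N$ and fixed $\delta\le1/4$, the optimal feedback cost can be attained within a factor $1+O(\sqrt\delta)$ in time polynomial in the dimension and the horizon. With multi-input actuators, this order is optimal unless NP = RP. Under Gaussian noise, the worst-case advantage of feedback over open-loop scheduling tends to $\gamma_N$ as $\delta\to0$. It remains open whether the running time can also be made polynomial in $N$, and whether scalar actuators allow a loss of smaller order than $\sqrt\delta$.
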